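\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\EE}{\mathcal E}

\title{One bit of memory removes the cost of dependence\\ in high dimensional regression for regenerative time-series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ independent days, each made of $T$ arbitrarily dependent instants, and wish to forecast a new day as well as the best linear predictor, which is $s$-sparse in dimension $p$. The linear model may be misspecified. We show that the attainable accuracy is governed by what the forecaster remembers of the current day. With a window of $H$ lags, the minimax excess risk is of order $s\log(p)/(nH)$. In contrast, the LASSO supplemented with a single bit, written once a day, achieves $s\log(p)/(nT)+(s\log(p)/n)^2$. The first term is the rate for $nT$ independent observations. The second is unavoidable with one bit, up to logarithms. The same device applies to nonparametric convex classes and to Markov chains with unobserved regeneration, where it removes the mixing time and the long-run variance from the leading term.
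\end{abstract}

\section{Introduction}

Many systems, such as road networks, fall quiet at night and start afresh each morning. Their records consist of $n$ independent days, each containing $T$ strongly dependent measurements in a large dimension $p$. A basic question is whether such a record is worth $n$ observations or $nT$.

\citet{BP} model these data by a regenerative vector autoregression (VAR) fitted with the LASSO \citep{Tib}. They do not suppose the autoregression to be true: their benchmark is the best linear predictor, and the dependence within a day is unrestricted. For fixed $T$ they obtain an excess risk of order $\log(p)/n$, so each day counts once. They close by asking for a prediction theory for general Markov chains, whose regeneration times are hidden.

When the residuals are martingale differences, all $nT$ observations count \citep{TFS}. Without this property, bounds for sparse prediction deteriorate with the strength of the dependence \citep{AW,WLT}, and \citet{Nag} prove that the mixing time cannot be avoided in misspecified least-squares. The sharpest general bounds we know are those of \citet{ZTPM}. Their leading term is proportional to a long-run variance, which can be $T$ times the variance of one residual. These results concern predictors that are frozen after training. Online aggregation escapes the loss: the regret bounds of \citet{Ger} hold for every sequence and can be converted into a rate in $1/(nT)$. But such a forecaster updates a distribution over all coefficient vectors throughout the day (see \citet{GW} for efficient variants under stronger assumptions). This paper determines how much has to be remembered.

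The answer is one bit. Write $r=s\log(p)/n$, where $s$ is the sparsity of the benchmark. Under boundedness and restricted eigenvalue conditions like those of \citet{BP}, the minimax excess risks are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Memory of the current day & Minimax excess risk\\
\hline
none (the current covariate only) & $r$\\
a window of $H$ lags & $r/H$\\
one bit & $r/T+r^2$ \ (up to $\log^2(nT)$ in the second term)\\
unrestricted & $r/T$\\
\hline
\end{tabular}
\end{center}
Three consequences stand out.
\begin{enumerate}[(i)]
\item Once $n\ge Ts\log p$, one bit is as good as the whole past. It then beats every method based on $H\ll T$ lags, however nonlinear. It is computed in polynomial time.
\item The phenomenon is not specific to the LASSO. For convex classes such as H\"older balls, one bit yields the nonparametric rate of $nT$ independent observations.
\item For a Markov chain with mixing time $\tau$ observed during $N$ steps, one bit gives the rate $s\log(p)/N$ after a burn-in, whereas $H$ lags lose a factor $\tau/H$.
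\end{enumerate}

The mechanism is a trade-off. The LASSO is inaccurate only if some coordinate of its score has a large long-run variance. In that case the score is autocorrelated, so one binary measurement of it predicts the later residuals. The loss is linear in this autocorrelation, with a small slope $r$, while the gain is quadratic. Their difference never exceeds a multiple of $r^2$. Correcting a forecast with past residuals is an old idea \citep{Gol,CH}. What is new, to our knowledge, is that a one-bit correction pays for the extra estimation error, uniformly over the law of the day. The coefficients themselves are not estimated any better.

Section~\ref{sec:frame} sets up the framework. Section~\ref{sec:bit} constructs the forecaster and bounds its risk. Section~\ref{sec:minimax} gives the minimax rates and Section~\ref{sec:markov} treats Markov chains. The proofs are in the Appendix. The letters $c,C$ denote positive constants that may change from line to line. They are numerical unless stated otherwise and have not been optimized.

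\section{Probabilistic framework}\label{sec:frame}

A day is a sequence $(x_t,y_t)_{1\le t\le T}$ of covariates $x_t\in\mathbb R^p$, $p\ge2$, and responses $y_t\in\mathbb R$. In the regenerative VAR, $x_t$ is the state of the network at time $t-1$ and $y_t$ is the speed on one road section at time $t$. Averages over a day are written $\av{a}=T^{-1}\sum_{t=1}^Ta_t$.

\begin{assumption}[daily regeneration]\label{a:iid}
The $n$ training days and the new day are independent and have the same law.
\end{assumption}

\begin{assumption}[bounded variables]\label{a:bdd}
Almost surely, $\|x_t\|_\infty\le1$ and $|y_t|\le1$ for all $t$.
\end{assumption}

Nothing is assumed on the dependence within a day, nor on stationarity. A \emph{forecaster} $F$ outputs at time $t$ a measurable function $F_t$ of $x_t$ and of $(x_u,y_u)_{u<t}$. Its risk is
\[
R(F)=E\av{(y-F)^2},
\]
where $E$ refers to the new day only. Expectation over the training data is denoted by $\mathbb E$. A function $f$ is identified with the forecaster $F_t=f(x_t)$, and a vector $\theta$ with the function $x\mapsto\theta^\top x$. Given a benchmark $f^\star$, we put $\epsilon_t=y_t-f^\star(x_t)$ and define the excess risk
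\[
\EE(F)=R(F)-R(f^\star).
\]
It can be negative, since $F$ need not belong to the benchmark class.

\paragraph{Two kinds of memory.}
A forecaster has \emph{window $H$} if $F_t$ depends only on $x_t$ and on $(x_u,y_u)_{t-H<u<t}$. In the VAR, this means $H$ lags. The case $H=1$ contains the LASSO, and $H=T$ is no restriction. A forecaster has \emph{one bit} if
\[
F_t=\Psi_t(B_t,x_t),\qquad B_{t+1}=\Phi_t(B_t,x_t,y_t)\in\{-1,1\},
\]
with $B_1$ fixed. In both cases the maps may depend on the time of day and on the training data.

\section{Forecasting with one bit}\label{sec:bit}

\subsection{Definitions and first results}

Consider a predictor $f$ and a direction $\varphi$, both functions with values in $[-1,1]$. Define the score and its tail averages by
\[
g_t=(y_t-f(x_t))\varphi(x_t),\qquad G_u=G_u(f,\varphi)=T^{-1}\sum_{t>u}g_t\quad(0\le u\le T).
\]
Let $\Xi$ be the set of midpoints of the $n$ equal subintervals of $[-2,2]$, and set $\sgn(0)=1$. For $1\le u\le T$ and $\xi\in\Xi$, define
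\[
B_{u,\xi}=\sgn(g_u-\xi),\qquad c_{u,\xi}=c_{u,\xi}(f,\varphi)=E[B_{u,\xi}G_u].
\]
Given $a\in\mathbb R$, the corrected forecaster is
\begin{equation}\label{eq:F}
F_t=f(x_t)+a\,B_{u,\xi}\,\varphi(x_t)\,\mathbf 1_{\{t>u\}}.
\end{equation}
It has one bit, which is written at time $u$ and never changed.

\begin{proposition}\label{prop:key}
Under Assumption~\ref{a:bdd}, the forecaster \eqref{eq:F} satisfies
\begin{equation}\label{eq:gain}
R(F)\le R(f)-c_{u,\xi}^2+(a-c_{u,\xi})^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:var}
\max_{0\le u\le T}E[G_u^2]\le\frac{E\av{g^2}}{T}+4\max_{u,\xi}|c_{u,\xi}|+\frac8n .
\end{equation}
\end{proposition}

The first term in \eqref{eq:var} is the value of $E[G_0^2]$ for independent centered scores. Hence any substantial excess over this value yields a bit that lowers the risk.

From now on $m=\lfloor n/3\rfloor$. We denote by $P_1$ and $P_2$ the averages over the first $m$ and the last $m$ training days. A predictor $\hat f$ is fitted with $P_1$, and $c_{u,\xi}(\hat f,\varphi)$ is estimated by
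\[
\hat c_{u,\xi}(\varphi)=P_2[B_{u,\xi}G_u(\hat f,\varphi)].
\]
The middle days play a role only in Corollary~\ref{cor:var} and Section~\ref{sec:markov}.

\subsection{Regularized least-squares}

Here the benchmark is $f^\star(x)=\theta^{\star\top}x$, where $\theta^\star$ minimizes $R$ over $\mathbb R^p$. Put $\Sigma=E\av{xx^\top}$ and $\sigma^2=R(\theta^\star)$.

\begin{assumption}[sparsity and restricted eigenvalue]\label{a:re}
The support $S$ of $\theta^\star$ has at most $s$ elements, $s\ge1$, and $|\theta^{\star\top}x_t|\le1$ almost surely. For some $\gamma\in(0,1]$, we have $h^\top\Sigma h\ge\gamma\|h\|_2^2$ whenever $\|h_{S^c}\|_1\le3\|h_S\|_1$.
\end{assumption}

The bound on $\theta^{\star\top}x_t$ can be arranged by rescaling $y$. For $\delta\in(0,1)$, set
\[
\rho=s/\gamma,\qquad L=\log(16p^2nT/\delta),\qquad\eta=L/m .
\]
The forecaster is built in two steps, which use none of $s$, $\gamma$ and $\sigma$.

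\paragraph{Step 1.} Let $f_\lambda(x)$ be $\theta_\lambda^\top x$ clipped to $[-1,1]$, where
\[
\theta_\lambda\in\argmin_{\theta\in\mathbb R^p}\;P_1\av{(y-\theta^\top x)^2}+2\lambda\|\theta\|_1 .
\]
Let $\varphi_j(x)$ be the $j$-th coordinate of $x$, and let $A$ be the constant of Lemma~\ref{lem:bern}. Define
\[
\hat v(f)=\max_jP_1[G_0(f,\varphi_j)^2],\qquad\Lambda(f)=24A^2\big(\sqrt{\hat v(f)\eta}+\eta\big).
\]
Start from $\lambda=4$ and halve $\lambda$ until $\lambda\le\Lambda(f_\lambda)$. Call $\hat\lambda$ the final value and put $\hat f=f_{\hat\lambda}$. The calibration of the penalty on day-level scores follows \citet{BCHK}.

\paragraph{Step 2.} Select the triple $(j,u,\xi)$ maximizing $|\hat c_{u,\xi}(\varphi_j)|$. Let $\hat F$ be the forecaster \eqref{eq:F} with $f=\hat f$, $\varphi=\varphi_j$ and $a=\hat c_{u,\xi}(\varphi_j)$.

\medskip
The procedure needs $O(\log n)$ LASSO fits and a scan of $pnT$ candidates.

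\begin{theorem}\label{th:lasso}
Under Assumptions~\ref{a:iid}--\ref{a:re}, if $n\ge C\rho^2L$, then with probability at least $1-\delta$,
\[
\EE(\hat F)\le C\left\{\frac{\sigma^2\rho L}{nT}+\Big(\frac{\rho L}{n}\Big)^2\right\}.
\]
\end{theorem}

The first term is the usual LASSO bound \citep{BRT} for $nT$ independent observations. No measure of dependence appears anywhere in the statement.

We now return to the model of \citet{BP}. A day is a sequence $W_0,\dots,W_T$ in $[-1,1]^p$, and the benchmark is the best predictor of $W_t$ of the form $b_t+A^\star W_{t-1}$, with a free seasonal profile $(b_t)$.

\begin{corollary}\label{cor:var}
Let the days be independent and identically distributed. Suppose that each row of $A^\star$ has at most $s$ nonzero entries and has $\ell_1$-norm at most a known $M\ge1$. Suppose that $T^{-1}\sum_t\cov(W_{t-1})$ satisfies the eigenvalue condition of Assumption~\ref{a:re} for the support of each row. Let $L'=\log(16p^3nT/\delta)$ and $n\ge C\rho^2L'$. Then a polynomial-time forecaster with one bit per section has, with probability at least $1-3\delta$, an excess risk per section and per instant of at most
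\[
C\left\{\frac1{n\delta}+\frac{\rho L'}{nT}+\Big(\frac{M\rho L'}{n}\Big)^2\right\}.
\]
\end{corollary}

The first term is the cost of estimating the seasonal means from $n$ days. The leading cost of learning the network has been divided by $T$.

\subsection{Convex classes}

Let now $f^\star$ minimize $R$ over a convex class $\mathcal F$ of functions with values in $[-1,1]$, compact in the uniform norm. Write $\|h\|^2=E\av{h(x)^2}$.

\begin{assumption}[entropy and interpolation]\label{a:np}
There are $K>0$, $\alpha\in(0,2)$ and $\beta\in(1/2,1]$ such that, for each $\varepsilon\in(0,1]$, the class $\mathcal F$ contains a uniform $\varepsilon$-net of cardinality at most $\exp(K\varepsilon^{-\alpha})$, and $\|h\|_\infty\le K\|h\|^\beta$ for all $h\in\mathcal F-\mathcal F$.
\end{assumption}

The second condition is of the type used by \citet{ZTPM}. Both hold for H\"older balls of smoothness $a>d/2$ on $[0,1]^d$, with $\alpha=d/a$ and $\beta=2a/(2a+d)$, when the time-averaged law of $x_t$ has a density bounded from below.

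\begin{theorem}\label{th:np}
Under Assumptions~\ref{a:iid}, \ref{a:bdd} and \ref{a:np}, there is $C=C(\alpha,\beta,K)$ with the following property. If $n\ge CT^C$, then least-squares over $\mathcal F$, followed by a data-driven correction of the form \eqref{eq:F}, satisfies
\[
\EE(\hat F)\le C(nT)^{-2/(2+\alpha)}
\]
with probability at least $1-\exp(-(nT)^{\alpha/(2+\alpha)})$.
\end{theorem}

For H\"older balls this is the minimax rate with $nT$ independent observations \citep{Tsy}. A forecaster without memory cannot beat $n^{-2/(2+\alpha)}$, because a day may repeat one observation $T$ times.

\section{Minimax rates}\label{sec:minimax}

Let $\mathcal P_s$ be the set of laws of a day that satisfy Assumptions~\ref{a:bdd} and \ref{a:re} with $\gamma=1/2$. Define $\mathcal M_H$ and $\mathcal M_{\rm bit}$ as
\[
\inf_{\hat F}\sup_{P\in\mathcal P_s}\mathbb E\,\EE(\hat F),
\]
where the infimum is over all learning rules, possibly randomized, that return a forecaster with window $H$ or with one bit, respectively.

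\begin{theorem}\label{th:minimax}
Suppose that $Cs^2\log p\le n\le p$ and $T\le p$, and put $r=s\log(p)/n$. Then
\begin{gather}
c\,\frac rH\le\mathcal M_H\le C\,\frac rH\qquad\text{for every }1\le H\le T,\label{eq:MH}\\
c\left\{\frac rT+\frac{r^2}{\log^2(nT)}\right\}\le\mathcal M_{\rm bit}\le C\left\{\frac rT+r^2\right\}.\label{eq:Mbit}
\end{gather}
\end{theorem}

The upper bound in \eqref{eq:MH} is a standard online-to-batch argument. The lower bound comes from days that repeat themselves with period $H$: they look independent through the window but contain only $H$ observations. With $H=1$, it shows that the rate $s\log(p)/n$ is optimal for frozen predictors.

The lower bound in \eqref{eq:Mbit} is more delicate, because the bit may be rewritten at each instant by an arbitrary rule. We hide $\theta^\star$ under a weak random effect of the day, and show that two states cannot accumulate evidence about this effect. This obstruction is related to testing with finite memory \citep{HC} and to the coin problem \citep{BV}.

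\section{Markov chains}\label{sec:markov}

We finally replace the independent days by one trajectory of length $N$.

\begin{assumption}[uniform ergodicity]\label{a:mc}
The pair $(x_t,y_t)$ is a fixed measurable function of $Z_t$, where $(Z_t)$ is a stationary Markov chain on a Polish space, with kernel $Q$ and marginal law $\pi$. For a known integer $\tau$, we have $\sup_z\|Q^\tau(z,\cdot)-\pi\|_{\rm TV}\le1/4$.
\end{assumption}

Neither the chain nor its regeneration times are observed. We cut the trajectory into $n=\lfloor N/\tau\rfloor$ artificial days of length $T=\tau$ and apply Steps 1 and 2. The risk is measured on an independent stationary stretch of length $\tau$. In continuous operation, the bit is rewritten once every $\tau$ instants.

\begin{theorem}\label{th:markov}
Under Assumptions~\ref{a:bdd}, \ref{a:re} and \ref{a:mc}, if $N\ge C\tau\rho^2L$, then with probability at least $1-\delta$,
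\[
\EE(\hat F)\le C\left\{\frac{\sigma^2\rho L}{N}+\Big(\frac{\tau\rho L}{N}\Big)^2\right\}.
\]
Conversely, let $p\ge Cs^2$, $N\ge C\tau s^2\log p$ and $1\le H\le\tau$. For every learning rule with window $H$, some chain satisfying these assumptions with $\gamma=1$ gives $\mathbb E\,\EE(\hat F)\ge c\,\tau s\log(p)/(NH)$.
\end{theorem}

Compared with \citet{ZTPM}, the long-run variance has been replaced by the mean square $\sigma^2$ of one residual. There is no conflict with \citet{Nag}, whose lower bound concerns estimators of the coefficients.

\section{Conclusion}

In misspecified forecasting, the loss of sample size usually attributed to dependence is due to the lack of memory of the predictor. Adding lags recovers it only in proportion to their number, while one well-chosen bit recovers all of it after a burn-in. Two questions remain open: the logarithmic gap in \eqref{eq:Mbit}, and the size of the second-order term with several bits.

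\appendix

\section{Proofs of the stated results}

\subsection{Proof of Proposition \ref{prop:key}}

Expanding the square and using $|\varphi|\le1$ gives $R(F)\le R(f)-2ac_{u,\xi}+a^2$, which is \eqref{eq:gain}.

For $g\in[-2,2]$, the number of $\xi\in\Xi$ with $\xi\le g$ is within $1/2$ of $n(g+2)/4$. Hence $|g_t-(2/n)\sum_\xi B_{t,\xi}|\le2/n$. As $|G_t|\le2$, we get
\[
E[g_tG_t]\le2\max_\xi|c_{t,\xi}|+4/n .
\]
Since $G_{t-1}=G_t+g_t/T$ and $G_T=0$,
\[
G_u^2=\sum_{t>u}(G_{t-1}^2-G_t^2)=T^{-2}\sum_{t>u}g_t^2+2T^{-1}\sum_{t>u}g_tG_t .
\]
Taking expectations proves \eqref{eq:var}. \qed

\subsection{Proof of Theorem \ref{th:lasso}}

The optimality of $\theta^\star$ gives $E\av{\epsilon x}=0$. In view of Corollary~\ref{cor:var}, we use only the weaker property
\begin{equation}\label{eq:normal}
\|E\av{\epsilon x}\|_\infty\le2\eta .
\end{equation}
By the condition on $n$, the quantity $\rho^2\eta$ is smaller than any prescribed numerical constant. Recall that $\rho\ge1$. Define
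\begin{gather*}
z=\|P_1\av{\epsilon x}\|_\infty,\qquad \hat\Sigma=P_1\av{xx^\top},\qquad v^\star=\max_jE[G_0(f^\star,\varphi_j)^2],\\
v=\max_{j,u}E[G_u(\hat f,\varphi_j)^2],\qquad \bar c=\max_{j,u,\xi}|c_{u,\xi}(\hat f,\varphi_j)|,\qquad\Delta=\max_{j,u,\xi}|\hat c_{u,\xi}(\varphi_j)-c_{u,\xi}(\hat f,\varphi_j)| .
\end{gather*}

\paragraph{Concentration.}
Apply Lemma~\ref{lem:bern} with $P_1$ to the variables $G_0(f^\star,\varphi_j)$, to their squares, and to the entries of $\av{xx^\top}$. Conditionally on $\hat f$, apply it with $P_2$ to the $pnT$ variables $B_{u,\xi}G_u(\hat f,\varphi_j)$. These are at most $4p^2nT$ applications, so all succeed with probability at least $1-\delta/2$. For $|G|\le2$, the bound on the square reads
\[
|P_1G^2-EG^2|\le A(2\sqrt{\eta EG^2}+\eta)\le EG^2/2+3A^2\eta .
\]
We therefore work on an event where
\begin{gather}
z\le A(\sqrt{v^\star\eta}+\eta)+2\eta,\qquad v^\star\le2\hat v(f^\star)+6A^2\eta,\qquad\hat v(f^\star)\le2v^\star+3A^2\eta,\label{eq:ev1}\\
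\|\hat\Sigma-\Sigma\|_\infty\le2A\sqrt\eta,\qquad\Delta\le A(\sqrt{v\eta}+\eta),\label{eq:ev2}
\end{gather}
the matrix norm being entrywise. From \eqref{eq:ev1} we obtain
\begin{equation}\label{eq:Lam}
6z\le\Lambda(f^\star)\le C(\sqrt{v^\star\eta}+\eta).
\end{equation}

\paragraph{The LASSO with $\lambda\ge2z$.}
We follow \citet{BRT}. Put $h=\theta_\lambda-\theta^\star$ and $e_\lambda=h^\top\Sigma h$. Comparing the criterion at $\theta_\lambda$ and at $\theta^\star$ yields
\[
h^\top\hat\Sigma h\le2z\|h\|_1+2\lambda(\|h_S\|_1-\|h_{S^c}\|_1)\le\lambda(3\|h_S\|_1-\|h_{S^c}\|_1).
\]
So $h$ lies in the cone of Assumption~\ref{a:re}, and $\|h\|_1\le4\|h_S\|_1\le4\sqrt{\rho e_\lambda}$. By \eqref{eq:ev2}, $|h^\top(\hat\Sigma-\Sigma)h|\le32A\rho\sqrt\eta\,e_\lambda\le e_\lambda/2$. Thus $e_\lambda/2\le h^\top\hat\Sigma h\le3\lambda\sqrt{\rho e_\lambda}$, whence
\begin{equation}\label{eq:lasso}
e_\lambda\le36\rho\lambda^2,\qquad h^\top\hat\Sigma h\le18\rho\lambda^2 .
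\end{equation}
Since $|f^\star|\le1$, clipping gives $|f_\lambda-f^\star|\le|h^\top x|$. On every day, therefore,
\begin{equation}\label{eq:lip}
|G_0(f_\lambda,\varphi_j)-G_0(f^\star,\varphi_j)|\le\av{(h^\top x)^2}^{1/2}.
\end{equation}
By the triangle inequality in $L_2(P_1)$,
\begin{equation}\label{eq:stab}
|\Lambda(f_\lambda)-\Lambda(f^\star)|\le24A^2\sqrt{18\rho\eta}\,\lambda\le\lambda/2 .
\end{equation}

\paragraph{The selected penalty.}
The halving terminates because $\Lambda\ge\eta$. The initial value satisfies $4\ge2z$. If $\lambda\ge2z$ and the search does not stop at $\lambda$, then \eqref{eq:stab} and \eqref{eq:Lam} give $3\lambda/2>\Lambda(f^\star)\ge6z$, so $\lambda/2\ge2z$. By induction $\hat\lambda\ge2z$. The stopping rule and \eqref{eq:stab} then give $\hat\lambda\le2\Lambda(f^\star)$.

With $e=e_{\hat\lambda}$, inequalities \eqref{eq:Lam} and \eqref{eq:lasso} give $e\le C\rho\eta(v^\star+\eta)$. By \eqref{eq:lip}, $v^\star\le2v+2e$. As $\rho\eta$ is small, it follows that $e\le C\rho\eta(v+\eta)$. Clipping does not increase the risk, so \eqref{eq:normal} yields
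\begin{equation}\label{eq:static}
\EE(\hat f)\le e+16\eta\sqrt{\rho e}\le C\rho\eta(v+\eta).
\end{equation}

\paragraph{The bit.}
At the triple selected in Step 2, $|c_{u,\xi}|\ge\bar c-2\Delta$, so $c_{u,\xi}^2\ge\bar c^2/2-4\Delta^2$. By \eqref{eq:gain}, \eqref{eq:ev2} and \eqref{eq:static},
\[
\EE(\hat F)\le\EE(\hat f)+5\Delta^2-\bar c^2/2\le C\rho\eta(v+\eta)-\bar c^2/2 .
\]
By \eqref{eq:static} again, $R(\hat f)\le\sigma^2+(v+\eta)/2$. Since $E\av{g^2}\le R(\hat f)$ and $1/n\le\eta$, inequality \eqref{eq:var} gives $v\le2\sigma^2/T+8\bar c+17\eta$. Consequently
\[
\EE(\hat F)\le C\rho\eta\sigma^2/T+C\rho\eta^2+\big(C\rho\eta\,\bar c-\bar c^2/2\big).
\]
The last bracket is at most $C^2\rho^2\eta^2/2$, whatever the value of $\bar c$. \qed

\subsection{Proof of Corollary \ref{cor:var}}

Let $\mu_t=EW_t$, let $\hat\mu_t$ be the average of $W_t$ over $m$ middle days, and put $\eta=L'/m$. Consider the $2p$ sequences $(\hat\mu_{t,j}-\mu_{t,j})_{1\le t\le T}$ and $(\hat\mu_{t-1,j}-\mu_{t-1,j})_{1\le t\le T}$. For each, the norm $\av{\cdot^2}^{1/2}$ has mean at most $m^{-1/2}$ and changes by at most $2/m$ when one day is changed. By McDiarmid's inequality, with probability at least $1-\delta$, all these norms are at most $(1+\sqrt{2L'})/\sqrt m\le2\sqrt\eta$. We condition on middle days for which this holds.

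Fix a section $k$, let $A_k^\star$ be its row, and set
\[
x_t=\frac{W_{t-1}-\hat\mu_{t-1}}2,\qquad y_t=\frac{W_{t,k}-\hat\mu_{t,k}}{2M},\qquad\theta^\star=\frac{A^\star_k}M .
\]
The bounds in Assumptions~\ref{a:bdd} and \ref{a:re} hold with $\gamma/4$ in place of $\gamma$. Let $e_t$ be the residual of the VAR benchmark on section $k$, and $\bar e_t$ its average over the middle days. Then $\epsilon_t=(e_t-\bar e_t)/(2M)$ and $\av{\bar e^2}^{1/2}\le4M\sqrt\eta$. The normal equations of the benchmark give
\[
|E\av{\epsilon\,\varphi_j(x)}|=\frac1{4MT}\Big|\sum_t\bar e_t(\hat\mu_{t-1,j}-\mu_{t-1,j})\Big|\le2\eta ,
\]
which is \eqref{eq:normal}. So the proof of Theorem~\ref{th:lasso} applies at level $\delta/p$, with
\[
4M^2R(\theta^\star)=E\av{e^2}+\av{\bar e^2}\le1+16M^2\eta .
\]
The risk of $\hat\mu_{t,k}+2M\hat F_t$ is therefore at most $E\av{e^2}+\av{\bar e^2}+C\rho\eta/T+CM^2\rho^2\eta^2$. Take a union bound and average over $k$. The average of $\av{\bar e^2}$ has expectation at most $1/m$, and Markov's inequality concludes. \qed

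\subsection{Proof of Theorem \ref{th:np}}

In this proof, constants depend on $\alpha,\beta,K$.

\paragraph{Construction.}
Put $r=(nT)^{-1/(2+\alpha)}$ and $r_k=2^{-k}r$, and let $J$ be the first index with $r_J\le r^2$. Let $\mathcal F_k$ be an $r_k$-net as in Assumption~\ref{a:np}, and $\pi_k$ the projection on it. Set $\mathcal H_0=\mathcal F_0-\mathcal F_0$ and
\[
\mathcal H_k=\{h\in\mathcal F_k-\mathcal F_{k-1}:\|h\|_\infty\le3r_k\},\qquad1\le k\le J .
\]
Let $\eta_k=C_1r_k^{-\alpha}/m$, which is of order $2^{k\alpha}Tr^2$. Because $\alpha<2$ and $\beta>1/2$, the condition $n\ge CT^C$ ensures
\begin{equation}\label{eq:small}
\eta_J\le T^{-2},\qquad\eta_0^{\beta-1/2}\le T^{-2}.
\end{equation}
Let $\hat f$ minimize $P_1\av{(y-f)^2}$ over $\mathcal F$. Look for $k$, a nonzero $h\in\mathcal H_k$ and $(u,\xi)$ such that $|\hat c_{u,\xi}(h/\|h\|_\infty)|\ge C_2\sqrt{\eta_k}$. If there is one, apply the corresponding correction \eqref{eq:F} with $a=\hat c_{u,\xi}$. Otherwise take $\hat F=\hat f$.

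For each $h\in\mathcal H_k$, apply Lemma~\ref{lem:bern} with $L=m\eta_k$ to $P_1\av{\epsilon h}$, to $P_1\av{h^2}$ and to the $nT$ quantities $\hat c_{u,\xi}$. We have $\log|\mathcal H_k|\le2Kr_k^{-\alpha}$ and $\log(nT)\le Cr^{-\alpha}$. So for $C_1$ large, all these bounds hold with probability at least $1-\exp(-r^{-\alpha})$. We work on this event.

\paragraph{A chaining bound.}
Put $\hat h=\hat f-f^\star$, $h_0=\pi_0\hat f-\pi_0f^\star$, $V(h)=E[\av{\epsilon h}^2]$ and $V_k=\max_{\mathcal H_k}V$. Convexity of $\mathcal F$ and the definition of $\hat f$ give
\[
\|\hat h\|^2\le\EE(\hat f)\le\|\hat h\|^2-P_1\av{\hat h^2}+2(P_1-E)\av{\epsilon\hat h}.
\]
Lemma~\ref{lem:bern} gives $P_1\av{h_0^2}\ge\frac34\|h_0\|^2-C\|h_0\|_\infty^2\eta_0$. Use $\|\hat h-h_0\|_\infty\le2r$ and, twice, $(a+b)^2\ge\frac34a^2-3b^2$ to get
\[
P_1\av{\hat h^2}\ge\tfrac{27}{64}\|\hat h\|^2-Cr^2-C\|h_0\|_\infty^2\eta_0 .
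\]
Next, $\hat h$ is the sum of $h_0$, of two signed elements of each $\mathcal H_k$, $k\ge1$, and of a remainder bounded by $2r^2$. It follows that
\begin{equation}\label{eq:chain}
\EE(\hat f)\le C\Big\{r^2+\sqrt{V(h_0)\eta_0}+\|h_0\|_\infty\eta_0+\sum_{k=1}^J\big(\sqrt{V_k\eta_k}+r_k\eta_k\big)\Big\}.
\end{equation}
We have $\|h_0\|^2\le2\EE(\hat f)+8r^2$ and, since $\alpha<2$, $\sum_kr_k\sqrt{\eta_k}\le Cr\sqrt{\eta_0}$. The trivial bound $V(h)\le4\|h\|^2$ in \eqref{eq:chain} therefore gives
\begin{equation}\label{eq:crude}
\EE(\hat f)\le C_3\eta_0,\qquad\text{and so}\qquad\|h_0\|_\infty\le C\eta_0^{\beta/2},
\end{equation}
where $C_3$ does not depend on $C_2$.

\paragraph{The two cases.}
At level $k$ we have $|\hat c_{u,\xi}-c_{u,\xi}|\le3A\sqrt{\eta_k}$. Choose $C_2\ge\max(12A,\sqrt{2C_3})$. If a correction is applied, then \eqref{eq:gain} gives $\EE(\hat F)\le\EE(\hat f)-\hat c_{u,\xi}^2/2\le0$.

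Otherwise $|c_{u,\xi}|\le2C_2\sqrt{\eta_k}$ for all directions of level $k$. Write
\[
\av{\epsilon h}=\|h\|_\infty G_0(\hat f,h/\|h\|_\infty)+\av{\hat hh}.
\]
Then \eqref{eq:var} and \eqref{eq:crude} give
\[
V(h)\le8\|h\|^2/T+C\|h\|_\infty^2\sqrt{\eta_k},\qquad h\in\mathcal H_k .
\]
With \eqref{eq:small} and \eqref{eq:crude}, we deduce
\[
V(h_0)\le C(\|h_0\|^2+r^2)/T,\qquad\|h_0\|_\infty\le C/T,\qquad V_k\le Cr_k^2/T,\qquad\eta_k\le\sqrt{\eta_k/T}.
\]
As $\eta_0\le CTr^2$, inequality \eqref{eq:chain} becomes $\EE(\hat f)\le C(r^2+r\|h_0\|)$. Hence $\EE(\hat f)\le Cr^2$. \qed

\subsection{Proof of Theorem \ref{th:minimax}}

\paragraph{Upper bounds.}
For \eqref{eq:Mbit}, use Theorem~\ref{th:lasso} with $\delta=n^{-2}$, noting that $\sigma^2\le1$ and that $R(\hat F)\le16$ always.

For \eqref{eq:MH}, note that $\|\theta^\star\|_2^2\le2\theta^{\star\top}\Sigma\theta^\star\le2$. Take as experts the clipped linear predictors that are $s$-sparse, with coefficients in $[-2,2]$ that are multiples of $1/(snT)$. Their number $M$ satisfies $\log M\le Cs\log p$, and one of them, $f^\circ$, has $\EE(f^\circ)\le(nT)^{-2}$.

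Cut the day into $J=\lceil T/H\rceil$ blocks of length at most $H$, and draw one block uniformly from each training day. For $0\le i\le n$, let $F^{(i)}$ be the exponential weights forecaster fed with the first $i$ drawn blocks and then with the elapsed part of the current block. It has window $H$. Apply Lemma~\ref{lem:ew} to the $n$ drawn blocks followed by a uniform block of a new day. Taking expectations,
\[
\frac TJ\sum_{i=0}^n\mathbb E[R(F^{(i)})-R(f^\circ)]\le8\log M .
\]
Since $T/J\ge H/2$ and $R$ is convex, the average of the $F^{(i)}$ has expected excess risk at most $Cr/H$.

\paragraph{Lower bound for windows.}
Let $\mathcal V$ be the set of Lemma~\ref{lem:fano}, $\nu\in\mathcal V$ and $\kappa^2=\log(p)/(2000nH)$. Let $x$ be uniform on $\{-1,1\}^p$ and $y$ a sign with $E[y\mid x]=\kappa\nu^\top x$. This is possible as $s\kappa\le1$. A day consists of $H$ independent such pairs, repeated periodically. Then $\Sigma=I$ and $\theta^\star=\kappa\nu$.

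The pair at time $t$ is independent of the $H-1$ preceding ones. Hence the excess risk at time $t$ is $\mathbb E\|F_t-\kappa\nu^\top x\|_0^2$, where $F_t$ is seen as a function of $x$ built from at most $2nH$ independent pairs. Each pair has Kullback--Leibler divergence at most $s\kappa^2$ from the law with $\kappa=0$. Lemma~\ref{lem:fano} gives the lower bound $3s\kappa^2/32=cr/H$. The case $H=T$ also gives the term $r/T$ in \eqref{eq:Mbit}.

\paragraph{Lower bound for one bit: the model.}
With a small constant $c_0\le1$, set
\[
b^2=\frac{\log p}{1000n},\qquad\chi^2=\frac{c_0sb^2}{\log^2(nT)},\qquad\kappa=\chi b,
\]
\[
\zeta=\frac{\chi^4}T,\qquad k=2\log\frac{2T^{3/2}}{\chi^6},\qquad\Delta=\mathrm e^2\chi k .
\]
As $k\le C\log(nT)\log(\mathrm e/c_0)$, we can fix $c_0$ so that $\chi^2\le\Delta^2\le10^{-6}sb^2$.

For $\nu\in\mathcal V$, a day is drawn as follows. A hidden vector $\omega\in\{-1,1\}^p$ has independent coordinates with means $b\nu_j$. Given $\omega$, the signs $y_t$ and $w_{t,j}$ are all independent, with means $0$ and $\chi\omega_j$ respectively. Finally $x_t=y_tw_t$.

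Then $E[y_tx_t]=\kappa\nu$ and $\Sigma=I+\kappa^2(\nu\nu^\top-\mathrm{diag}(\nu))$. So $\theta^\star=\kappa\nu/(1+(s-1)\kappa^2)$, and the law belongs to $\mathcal P_s$. The density of $x_t$ with respect to the uniform law is
\[
\tfrac12\prod_j(1+\kappa\nu_jx_j)+\tfrac12\prod_j(1-\kappa\nu_jx_j)\ge(1-\kappa^2)^{s/2}\ge\tfrac12 .
\]
The regression function of $y_t$ on $x_t$ is $\bar f(x)=\tanh(\mathrm{artanh}(\kappa)\,\nu^\top x)$. It satisfies
\[
d:=\max_x|\bar f(x)-\kappa\nu^\top x|^2\le16(s\kappa)^6\le10^{-3}s\kappa^2,
\]
because $s^5\kappa^4\le(s^2b^2)^4$ and $s^2b^2\le10^{-3}$. In particular $R(\theta^\star)\le R(\bar f)+d$.

\paragraph{The bit hardly depends on $\omega$.}
Fix the training data, and thus a one-bit forecaster. We may clip its outputs to $[-1,1]$. We also flip the bit independently with probability $\zeta$ before each instant, which changes the risk by at most $4T\zeta=4\chi^4$.

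Given $\omega$, the bit is a two-state Markov chain. Its transition probabilities to the state $1$ are $a_t^\pm(\omega)=N_\chi\psi_t^\pm(\omega)$, where $N_\chi$ is the noise operator of Lemma~\ref{lem:hyper} and $\psi_t^\pm$ takes values in $[\zeta,1-\zeta]$. Let $\bar a_t^\pm$ be their means under the uniform law. Call $\omega$ \emph{good} if
\[
|a_t^\pm(\omega)-\bar a_t^\pm|\le\Delta\min(\bar a_t^\pm,1-\bar a_t^\pm)\qquad\text{for all }t\text{ and both signs}.
\]
By Lemma~\ref{lem:hyper}, applied to $\psi_t^\pm$ or to $1-\psi_t^\pm$, the bad set has uniform measure at most $2T\mathrm e^{-k}$. The density of $\omega$ has second moment $(1+b^2)^s\le2$. By the Cauchy--Schwarz inequality, the bad set has probability at most $2\sqrt T\mathrm e^{-k/2}=\chi^2\zeta$.

Fix $t$, and put $q(\omega)=P(B_t=1\mid\omega)$ and $\bar q=Eq(\omega)\in[\zeta,1-\zeta]$. By Lemma~\ref{lem:two}, $\sqrt q$ varies by at most $4\Delta$ on the good set. If $q_0$ is the minimum of $q$ on that set, then $0\le q-q_0\le8\Delta\sqrt q$ there. Therefore
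\[
\var(q)\le E(q-q_0)^2\le64\Delta^2\bar q+\chi^2\zeta\le65\Delta^2\bar q .
\]
The same argument applies to $1-q$, so
\begin{equation}\label{eq:varq}
\var(q)\le130\,\Delta^2\,\bar q(1-\bar q).
\end{equation}

\paragraph{The gain from the bit is small.}
Let $F_\pm=\Psi_t(\pm1,\cdot)$ and $\ell_\pm=(y_t-F_\pm(x_t))^2$. Given $\omega$, the bit $B_t$ is independent of $(x_t,y_t)$. So the risk at time $t$ equals
\[
R(\bar f)+D+\cov(q(\omega),\ell_+-\ell_-),\qquad D=\bar q\|F_+-\bar f\|^2+(1-\bar q)\|F_--\bar f\|^2 .
\]
Note that $D\ge\bar q(1-\bar q)\|F_+-F_-\|^2$ and $|\ell_+-\ell_-|\le4|F_+-F_-|$.

The pairs $(\omega_j,w_{t,j})$ are independent of each other and of $y_t$, and each has correlation in $[0,\chi]$. Expanding in products of the standardized signs shows that a function of $\omega$ and a function of $(w_t,y_t)$ have correlation at most $\chi$ in absolute value. With \eqref{eq:varq},
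\[
|\cov(q(\omega),\ell_+-\ell_-)|\le4\chi\Delta\sqrt{130D}\le D/2+1040\chi^2\Delta^2 .
\]
By the lower bound on the density of $x_t$,
\[
D\ge\tfrac12\min_\pm\|F_\pm-\bar f\|_0^2\ge\tfrac14\min_\pm\|F_\pm-\kappa\nu^\top x\|_0^2-d/2 .
\]
The training data depend on $\nu$ only through $n$ hidden vectors. Their divergence from the law with $b=0$ is thus at most $nsb^2=s\log(p)/1000$, and Lemma~\ref{lem:fano} applies. Averaging over $\nu$ and $t$, the original forecaster satisfies
\[
\mathbb E\,\EE(\hat F)\ge\frac{3s\kappa^2}{256}-\frac54d-1040\chi^2\Delta^2-4\chi^4\ge\frac{s\kappa^2}{200}=\frac{c\,r^2}{\log^2(nT)} .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{th:markov}}

The consecutive blocks of $\tau$ states form a stationary Markov chain with mixing time at most $2$. So Lemma~\ref{lem:bern} applies to the artificial days. Given the first $m$ blocks, the law of the last $m$ is within $2^{-m}\le\delta/2$ of its stationary law in total variation, since at least $m\tau$ steps separate them. Hence \eqref{eq:ev1} and \eqref{eq:ev2} hold with probability at least $1-\delta$. The rest of the proof of Theorem~\ref{th:lasso} is deterministic, and $nT\ge N/2$.

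For the converse, let $Z_t$ be a list of $H$ independent pairs as in the lower bound for windows, now with $\kappa^2=\tau\log(p)/(4000NH)$. The first pair of the list is observed. At each step, the list is redrawn with probability $\min(1,2/\tau)$, and is otherwise shifted cyclically. Assumption~\ref{a:mc} holds because $\mathrm e^{-2}\le1/4$. Any $H$ consecutive observations are independent. The training data and the window are determined by the regeneration times, whose law is free of $\nu$, and by at most $H(2+2N/\tau)\le4NH/\tau$ independent pairs on average. Lemma~\ref{lem:fano} concludes as before. \qed

\section{Intermediate results}

We denote by $\|\cdot\|_0$ the $L_2$-norm for the uniform law on $\{-1,1\}^p$.

\begin{lemma}\label{lem:fano}
Let $p\ge Cs^2$. There is a set $\mathcal V\subset\{0,1\}^p$ of vectors with exactly $s$ ones that has the following property. Let $\nu$ be uniform on $\mathcal V$, and let the data have law $Q_\nu$, with $\mathrm{KL}(Q_\nu,Q_0)\le s\log(p)/1000$ for some $Q_0$. Then, for any $\kappa>0$ and any two data-dependent functions $F_\pm$,
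\[
\mathbb E\min_\pm\|F_\pm-\kappa\nu^\top x\|_0^2\ge3s\kappa^2/32 .
\]
\end{lemma}

\begin{proof}
The sparse Varshamov--Gilbert lemma \citep[Chapter~4]{RH} provides $\mathcal V$ with Hamming distances at least $s/2$ and $\log|\mathcal V|\ge(s/8)\log(1+p/(2s))\ge s\log(p)/32$. By Fano's inequality, any guess of $\nu$ is right with probability at most $(s\log(p)/1000+\log2)/\log|\mathcal V|\le1/8$. The functions $\kappa\nu^\top x$ are at distance at least $\kappa\sqrt{s/2}$ from each other. So if $\|F_+-\kappa\nu^\top x\|_0^2<s\kappa^2/8$, the nearest neighbor of $F_+$ reveals $\nu$, and likewise for $F_-$. Thus the minimum is at least $s\kappa^2/8$ with probability at least $3/4$.
\end{proof}

\begin{lemma}\label{lem:hyper}
Put $N_\chi\psi(\omega)=E\psi(w)$, where the $w_j$ are independent signs with means $\chi\omega_j$. Let $\psi:\{-1,1\}^p\to[\zeta,1]$ have uniform mean $\bar a$. If $k\ge\max(1,\log(1/\zeta))$ and $\chi k\le1$, then the set $\{|N_\chi\psi-\bar a|>\mathrm e^2\chi k\bar a\}$ has uniform measure at most $\mathrm e^{-k}$.
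\end{lemma}

\begin{proof}
Write $N_\chi=N_{1/\sqrt k}N_{\chi k}N_{1/\sqrt k}$. The middle operator has norm $\chi k$ on centered functions in $L_2$. By Lemma~\ref{lem:bonami},
\[
\|N_\chi\psi-\bar a\|_{L_{k+1}}\le\chi k\|N_{1/\sqrt k}\psi\|_{L_2}\le\chi k\|\psi\|_{L_{1+1/k}}\le\chi k\,\bar a^{k/(k+1)}\le\mathrm e\chi k\bar a .
\]
Conclude with Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:two}
Consider two Markov chains on $\{-1,1\}$ with the same initial law. Let $a_t^\pm$ and $\bar a_t^\pm$ be their probabilities of moving from $\pm1$ to $1$ at time $t$, and suppose that all these probabilities, and the initial ones, lie in $(0,1)$. Suppose that $|a_t^\pm-\bar a_t^\pm|\le\Delta\min(\bar a_t^\pm,1-\bar a_t^\pm)$ with $\Delta\le1/2$. Then, for each time and each state, the square roots of the two probabilities of that state differ by at most $2\Delta$.
\end{lemma}

\begin{proof}
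Interpolate the transition probabilities linearly over $[0,1]$, and denote derivatives by a dot. Along the path, each of them satisfies $|\dot a|\le2\Delta\min(a,1-a)\le4\Delta a(1-a)$. Let $q_t$ be the probability of the state $1$, and put
\[
\sigma_t=\sqrt{q_t(1-q_t)},\qquad e_t=q_ta_t^+(1-a_t^+)+(1-q_t)a_t^-(1-a_t^-).
\]
From $q_{t+1}=q_ta_t^++(1-q_t)a_t^-$ and the law of total variance,
\[
|\dot q_{t+1}|\le|a_t^+-a_t^-|\,|\dot q_t|+4\Delta e_t,\qquad\sigma_{t+1}^2=(a_t^+-a_t^-)^2\sigma_t^2+e_t .
\]
As $\sigma_t,\sigma_{t+1}\le1/2$, the identity implies $e_t\le\sigma_{t+1}-|a_t^+-a_t^-|\sigma_t$. By induction, $|\dot q_t|\le4\Delta\sigma_t$. So the derivatives of $\sqrt{q_t}$ and of $\sqrt{1-q_t}$ are bounded by $2\Delta$.
\end{proof}

\section{Auxiliary results}

\begin{lemma}[Bernstein inequality]\label{lem:bern}
Let $U_1,\dots,U_m$ be the values of a fixed function, bounded in absolute value by $4M$, along a stationary Markov chain with mixing time at most $2$ (for instance, an independent sequence). With $A=640$ and any $L>0$, with probability at least $1-2\mathrm e^{-L}$,
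\[
\Big|\frac1m\sum_{i=1}^mU_i-EU_1\Big|\le A\left(\sqrt{\frac{E[U_1^2]L}m}+\frac{ML}m\right).
\]
\end{lemma}

\begin{proof}
By \citet[Section~3]{Pau}, the pseudo-spectral gap satisfies $\gamma_{\rm ps}\ge1/(2t_{\rm mix})\ge1/4$, and if $|U_1-EU_1|\le b$, then
\[
P\Big(\Big|\sum_i(U_i-EU_1)\Big|\ge x\Big)\le2\exp\Big(-\frac{\gamma_{\rm ps}x^2}{8(m+1/\gamma_{\rm ps})\var(U_1)+20bx}\Big).
\]
Take $b=8M$ and $x=\sqrt{160m\var(U_1)L}+640ML$.
\end{proof}

\begin{lemma}[Hypercontractivity; {\citealp[Chapter~9]{OD}}]\label{lem:bonami}
For $k\ge1$ and the uniform law on $\{-1,1\}^p$, the operator $N_{1/\sqrt k}$ is a contraction from $L_{1+1/k}$ to $L_2$, and from $L_2$ to $L_{k+1}$.
\end{lemma}

\begin{lemma}[Exponential weights; {\citealp[Section~3.3]{CBL}}]\label{lem:ew}
Consider $M$ experts, with predictions and outcomes in $[-1,1]$. Average the experts with weights proportional to $\exp(-\ell/8)$, where $\ell$ is the expert's past cumulative square loss. On every sequence, the resulting cumulative square loss exceeds that of each expert by at most $8\log M$.
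\end{lemma}

\end{document}
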